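# The Exact Large Deviations Price of an Unknown Control Variate Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract**

Glynn and Juneja proposed ranking simulation estimators by the exponential rate at which their error probability decays with the computer budget. They computed the control variate coefficient that maximizes the one-sided rate. We determine how much of that rate can be guaranteed when the coefficient is unknown. Replications are independent, and their running times are bounded below and have all exponential moments. The joint law of the controls and the running time lies in a known convex class, and the output need only be integrable. Among problems in which the best coefficient gives a one-sided rate above $r$, the largest rate that any estimator can guarantee is a number $\Gamma(r)$, for which we give a variational formula. It is always less than $r$, and it stays bounded as $r\to\infty$. For unit running times and controls having a known density with connected support, one estimator attains $\Gamma(r)$ for all $r$ if and only if $\Gamma$ is concave. For unit running times and Gaussian controls with known covariance, we compute $\Gamma$. It does not depend on the number of controls, and it increases to $\log 2$. In this case an explicit weighted average attains $\Gamma$ and, if the output has finite variance, also matches the asymptotic variance of the best coefficient.

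**Keywords:** *Simulation, Control Variates, Large Deviations, Lower Bounds*

## 1 Introduction

This paper studies the cost of not knowing how to tune a simulation estimator. Suppose that we wish to compute $\alpha=EX$, and that each replication also yields a vector $Z$ with mean zero. For any $\lambda$, the average of copies of $X-\lambda^TZ$ estimates $\alpha$. When the error tolerance is small, ignorance of the best $\lambda$ costs nothing to first order, because least squares recovers the optimal asymptotic variance (Lavenberg and Welch 1981, Nelson 1990).

Glynn and Juneja (2013) considered instead a fixed tolerance and a small error probability $\delta$. If the error probability decays at exponential rate $r$ in the budget, then the required budget is asymptotic to $r^{-1}\log(1/\delta)$. Their Section 4 finds the $\lambda$ that maximizes the one-sided rate and identifies two obstacles to using it. The best $\lambda$ depends on exponential moments that are hard to estimate, and it changes with the tolerance. They leave the design of algorithms for this criterion open.

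We quantify both obstacles. Suppose for the moment that each replication takes one unit of time and that the law of $Z$ is known. Consider all problems in which the best coefficient gives a one-sided rate above $r$. We prove that the largest rate an estimator can guarantee on these problems is

$$\Gamma(r)=-\log\sup\left\{Eh(Z):\ 0\le h\le1,\ \ E[h(Z)e^{\eta^TZ}]\le e^{-r}\text{ for some }\eta\right\}.\tag{1}$$

The lower bound covers nonlinear estimators and any use of trial runs charged to the budget. Thus the worst-case budget grows by the factor $r/\Gamma(r)$, which always exceeds one and is unbounded in $r$.

The dependence on the tolerance can be removed at no further cost when $\Gamma$ is concave. For controls having a density with connected support, it can be removed only then. Both cases occur.

Kester and Kallenberg (1986) showed that estimators with optimal large deviations rates need not exist in curved exponential families. Our result measures a loss of this kind exactly, in a nonparametric model. Control variates are a special case of moment restrictions. In that literature, Kitamura, Santos and Shaikh (2012) treat large deviations optimality of tests, Kitamura and Otsu (2005) optimize the worst rate over the whole model, and Otsu (2011) gives conditions for standard estimators to have exponentially small errors. Kontoyiannis and Meyn (2008) obtain exponential bounds by reporting the sample mean only when the average control is near its known value, whereas our estimators must always report an answer. Van Parys and Zwart (2026) find exact minimax rates for a mean over convex moment classes, without controls. To our knowledge, the fraction of the best control variate rate that can be guaranteed has not been determined before.

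The paper is organized as follows. Section 2 proves the general form of (1), allowing random running times and partial knowledge of the law of the controls. Section 3 shows that concavity is necessary for one estimator to serve all tolerances. Section 4 solves the Gaussian case and gives bounds for two-sided errors. Section 5 discusses implications and limitations.

## 2 The General Result

Let $(X_i,Z_i,\tau_i)$, $i\ge1$, be independent and identically distributed copies of $(X,Z,\tau)$. Here $Z\in\mathbb R^d$, and $\tau$ is the computer time used by a replication. Put $T_n=\tau_1+\cdots+\tau_n$ and $N(c)=\max\{n\ge0:T_n\le c\}$. An *estimator* $\hat\alpha(c)$ is a measurable function of the $N(c)$ completed replications, and it may be randomized.

What is known about $(Z,\tau)$ is described by a set $\mathcal N$, which may consist of a single law.

**A1.** $\mathcal N$ is a nonempty convex set of laws for $(Z,\tau)$, and under each $\nu\in\mathcal N$:

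i.) $E|Z|<\infty$, $EZ=0$ and $P(Z\ne0)>0$;

ii.) $\tau\ge\tau_0$ for some constant $\tau_0=\tau_0(\nu)>0$, and $Ee^{u\tau}<\infty$ for all $u$.

A *model* is a law $P$ of $(X,Z,\tau)$ for which $E|X|<\infty$ and the law of $(Z,\tau)$ belongs to $\mathcal N$. For a threshold $a$, set

$$I_\lambda(a)=\sup\left\{r\ge0:\ Ee^{\theta(X-\lambda^TZ-a)+r\tau}\le1\text{ for some }\theta\in\mathbb R\right\},\qquad J_P(a)=\sup_\lambda I_\lambda(a).\tag{2}$$

Under the hypotheses of Theorem 1 of Glynn and Juneja (2013), $I_\lambda(a)$ is their rate $\eta^*(a)$ for the output $X-\lambda^TZ$. So $J_P(a)$ is the rate obtained with the best coefficient. We use (2) as a definition and do not need their hypotheses. By Jensen's inequality, any $\theta$ that satisfies the inequality in (2) with $r>0$ has the sign of $a-\alpha$.

The *error at $a$* is the event $\{\hat\alpha(c)\ge a\}$ if $a>\alpha$, and $\{\hat\alpha(c)\le a\}$ if $a<\alpha$. An estimator *guarantees rate $u$ at level $r$* if

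$$\limsup_{c\to\infty}\frac1c\log P(\text{error at }a)\le-u$$

for every model $P$ and every $a$ with $J_P(a)>r$.

For $r>0$, let $\Gamma(r)$ be the supremum of those $u\ge0$ for which

$$E_\nu[he^{\eta^TZ+r\tau}]\le1\quad\Longrightarrow\quad E_\nu[he^{u\tau}]\le1\tag{3}$$

for all $\nu\in\mathcal N$, all $\eta\in\mathbb R^d$ and all measurable $h=h(Z,\tau)$ with values in $[0,1]$. These $u$ form a closed interval, by monotone convergence. When $\tau\equiv1$ and $\mathcal N$ contains one law, this definition reduces to (1).

To interpret (3), think of $h$ as the probability that a replication returns $X=0$ under each of two models. The other outputs are large and positive in one model, and large and negative in the other. The left side of (3) says that each model has a coefficient that detects the sign of $\alpha$ at rate $r$. The right side determines the rate at which the simulation returns only zeros, in which case the models cannot be distinguished.

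**Proposition 1** *Under **A1**, $\Gamma(r)<r$ for all $r>0$. Moreover,*

$$E_\nu[e^{\Gamma(r)\tau};\,v^TZ<0]\le1\quad\text{for all }\nu\in\mathcal N,\ v\in\mathbb R^d,\tag{4}$$

*so that $\bar u=\sup_r\Gamma(r)$ is finite.*

**Proof.** Fix $\nu$. For large $K$ there is $k<1$ such that $h=k1\{|Z|\le K\}$ satisfies $E[he^{r\tau}]=1$. We may arrange that $E[hZe^{r\tau}]\ne0$ as well. Indeed, if this vector vanishes, multiply $h$ by $1+\gamma v^TZ$, where $\gamma>0$ is small and $hv^TZ$ is not almost surely zero.

It follows that $E[he^{\eta^TZ+r\tau}]<1$ for some small $\eta$. Multiplying $h$ by a constant slightly above one violates (3) at $u=r$, so $\Gamma(r)<r$.

For (4), take $h=1\{v^TZ<0\}$ and $\eta=Kv$. The left expectation in (3) tends to zero as $K\to\infty$. ∎

For unit times, (4) gives $\Gamma(r)\le-\log P(v^TZ<0)$. In particular, $\Gamma\equiv0$ if $\mathcal N$ contains every bounded, nondegenerate law of mean zero. Some knowledge of the controls beyond their mean is therefore indispensable.

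**Theorem 1** *Assume **A1**.*

*i.) No estimator guarantees a rate larger than $\Gamma(r)$ at level $r$.*

*ii.) For each $r>0$, some estimator guarantees rate $\Gamma(r)$ at level $r$.*

*iii.) If $\Gamma$ is concave, a single estimator does so for all $r>0$.*

**Proof of i.).** Let $u>\Gamma(r)$ and choose $\nu,\eta,h$ violating (3). Shrink $h$ by a factor close to one and restrict it to a large bounded set, on which $\tau\le\bar\tau$, say. Then $Eh<1<E[he^{u\tau}]$ and $E[he^{\eta^TZ+r\tau}]<1$. Hence there are $r'>r$ and $u_0\in(0,u)$ with

$$E[he^{\eta^TZ+r'\tau}]<1,\qquad E[he^{u_0\tau}]=1.$$

Let $U$ be an independent uniform random variable on $(0,1)$, and define two models $P_+$ and $P_-$ by

$$X=\pm K(1+|Z|)\,1\{U>h(Z,\tau)\}.$$

For $K\ge|\eta|$ sufficiently large,

$$E_\pm e^{\mp X+\eta^TZ+r'\tau}\le E[he^{\eta^TZ+r'\tau}]+e^{-K}Ee^{r'\tau}<1.$$

Thus $J_{P_\pm}(0)>r$.

Drive both models by the same $(Z_i,\tau_i,U_i)$. They produce the same data on the event

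$$G=\{U_i\le h(Z_i,\tau_i)\text{ for all }i\le N(c)+1\}.$$

Let $E^*$ refer to sampling $(Z,\tau)$ from $he^{u_0\tau}d\nu$. Since $N(c)+1$ is a bounded stopping time,

$$P_-(\hat\alpha(c)\ge0)+P_+(\hat\alpha(c)\le0)\ \ge\ P(G)=E^*e^{-u_0T_{N(c)+1}}\ \ge\ e^{-u_0(c+\bar\tau)}.$$

So rate $u$ fails under at least one of the two models. ∎

For the other two parts, we construct an estimator from a family of tests, an idea going back to Le Cam (1973). Each test combines a capped likelihood ratio, in the spirit of Huber (1965), with the exponential in (2). Let $\mathcal F$ be the set of pairs $(F,s)$ such that $s\in[0,1]$,

$$F(Z,\tau)=\left(e^{\Gamma(r)\tau}-se^{\eta^TZ+r\tau}\right)^+\tag{5}$$

for some $r>0$ and $\eta\in\mathbb R^d$, and $E_\nu F+s\le1$ for every $\nu\in\mathcal N$.

**Lemma 1** *For every $r>0$ and $\eta\in\mathbb R^d$, there is an $s$ for which (5) gives a pair in $\mathcal F$.*

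**Proof.** Fix $\nu$ and put $u=\Gamma(r)$. The function

$$M(x)=\sup\{E_\nu[he^{u\tau}]:\ 0\le h\le1,\ E_\nu[he^{\eta^TZ+r\tau}]\le x\},\qquad x\ge0,$$

is finite, nondecreasing and concave, and $M(1)\le1$ by (3). Let $s\ge0$ be a supergradient at $1$. For every $h$ with bounded support,

$$E_\nu[h(e^{u\tau}-se^{\eta^TZ+r\tau})]+s\le1.$$

Letting $h$ increase to the indicator of $\{F>0\}$ gives $E_\nu F+s\le1$, and in particular $s\le1$.

The quantity $E_\nu F+s$ is continuous and convex in $s\in[0,1]$, and it is affine in $\nu$ on the convex set $\mathcal N$. By the minimax theorem of Fan (1953), the minimum over $s$ and the supremum over $\nu$ can be interchanged. So one $s$ serves every $\nu$. ∎

The next lemma rests on the finite bracketing of half-spaces. That property is known for general Vapnik–Chervonenkis classes (Adams and Nobel 2012), and we include a direct argument.

**Lemma 2** *For $\nu\in\mathcal N$ and $\gamma>0$, there are finitely many pairs $(F_j,s_j)$ with $E_\nu F_j+s_j\le1+\gamma$ such that each $(F,s)\in\mathcal F$ satisfies $F\le F_j$ and $s\le s_j$ for some $j$.*

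**Proof.** Let $\mu$ be a finite measure on a Euclidean space. We claim that for each $\gamma'>0$ there are finitely many Borel sets such that every $H_v=\{x:v^Tx>0\}$ is contained in one of them, $C$, with $\mu(C\setminus H_v)\le\gamma'$.

We use induction on the dimension, the cases of dimension zero and of $v=0$ being trivial. Given a unit vector $v_0$, choose $\rho>0$ with

$$\mu\{x:0<|v_0^Tx|\le\rho|x|\}\le\gamma'/2.$$

Suppose $|v-v_0|<\rho$. Off the hyperplane $v_0^\perp$, the set $\{v_0^Tx>-\rho|x|\}$ covers $H_v$ with excess at most $\gamma'/2$. On the hyperplane, use the induction hypothesis with $\gamma'/2$. Compactness of the unit sphere proves the claim.

Apply the claim with $x=(Z,\tau,1)$ and $d\mu=e^{\bar u\tau}d\nu$. Write $F=e^{u\tau}(1-g)$, where $u=\Gamma(r)\le\bar u$ and $g=\min(1,se^{\eta^TZ+(r-u)\tau})$. For any integer $k\ge1$,

$$1-g\ \le\ \frac1k\sum_{j=1}^k1\{g<j/k\}\ \le\ 1-g+\frac1k,$$

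and each set $\{g<j/k\}$ has the form $\{x\in H_v\}$. Replace these sets by their covers, and round $u$ and $s$ upward to finite grids in $[0,\bar u]$ and $[0,1]$. Only finitely many pairs result. If $k$ is large, $\gamma'$ is small and the grids are fine, then $E_\nu F+s$ increases by at most $\gamma$. ∎

For $\xi=(\theta,\lambda,a,r)$ with $\theta\ne0$ and $r>0$, put $Y_i=\theta(X_i-\lambda^TZ_i-a)$ and

$$W_c(\xi)=\sup_{(F,s)\in\mathcal F}\ \prod_{i=1}^{N(c)}\left(F(Z_i,\tau_i)+se^{Y_i+r\tau_i}\right).$$

**Lemma 3** *If a model satisfies $Ee^{Y_1+r\tau_1}\le1$, then for every $u\ge0$,*

$$\limsup_{c\to\infty}\frac1c\log P\left(W_c(\xi)\ge e^{uT_{N(c)}}\right)\le-u.$$

**Proof.** Take the pairs from Lemma 2, say $k$ in number. Since $T_{N(c)}+\tau_{N(c)+1}>c$, the event implies that

$$e^{u\tau_{n+1}}\prod_{i=1}^n\left(F_j(Z_i,\tau_i)+s_je^{Y_i+r\tau_i}\right)\ge e^{uc}$$

for some $j\le k$ and some $n\le c/\tau_0$. By Markov's inequality, its probability is at most

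$$k\,(1+c/\tau_0)\,(1+\gamma)^{c/\tau_0}\,Ee^{u\tau}\,e^{-uc}.$$

Let $c\to\infty$ and then $\gamma\downarrow0$. ∎

**Proof of Theorem 1 ii.) and iii.).** For ii.), allow only those $\xi$ whose last coordinate is the given $r$. For iii.), allow all $\xi$. Call an allowed $\xi$ *plausible* if $W_c(\xi)<e^{\Gamma(r)T_{N(c)}}$.

Consider $\xi_j=(\theta_j,\lambda_j,a_j,r_j)$, $j=1,2$, with $\theta_1>0>\theta_2$ and $a_1\le a_2$. We show that they cannot both be plausible. Choose $\kappa\in(0,1)$ with $\kappa\theta_1+(1-\kappa)\theta_2=0$, and put

$$\eta=\kappa\theta_1(\lambda_2-\lambda_1),\qquad \bar r=\kappa r_1+(1-\kappa)r_2.$$

The output $X$ cancels from the corresponding combination of the $Y$'s:

$$\kappa Y^{(1)}+(1-\kappa)Y^{(2)}=\eta^TZ+\kappa\theta_1(a_2-a_1)\ge\eta^TZ.$$

Take the pair $(F,s)$ that Lemma 1 provides for $(\bar r,\eta)$. Hölder's inequality and (5) give

$$\left(F+se^{Y^{(1)}+r_1\tau}\right)^\kappa\left(F+se^{Y^{(2)}+r_2\tau}\right)^{1-\kappa}\ge F+se^{\eta^TZ+\bar r\tau}\ge e^{\Gamma(\bar r)\tau}.$$

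Therefore $W_c(\xi_1)^\kappa W_c(\xi_2)^{1-\kappa}\ge e^{\Gamma(\bar r)T_{N(c)}}$. In both ii.) and iii.) we have $\Gamma(\bar r)\ge\kappa\Gamma(r_1)+(1-\kappa)\Gamma(r_2)$, so at least one of $\xi_1,\xi_2$ is not plausible.

Let $\hat\alpha(c)$ be the infimum of $a$ over all plausible $\xi$ with $\theta>0$, truncated to $[-c,c]$. This is measurable. Indeed, for fixed $N(c)$ the function $W_c$ is lower semicontinuous in the data and $\xi$, so plausibility defines a $\sigma$-compact set, whose projections are Borel.

Now suppose that $J_P(a)>r$. Then the expectation in (2) is strictly below one for some $\theta$ and $\lambda$. Hence there is $a'$ strictly between $\alpha$ and $a$ such that $\xi=(\theta,\lambda,a',r)$ satisfies the hypothesis of Lemma 3. Suppose that this $\xi$ is plausible and that $c\ge|a'|$. If $a>\alpha$, then $\theta>0$ and $\hat\alpha(c)\le a'<a$. If $a<\alpha$, then $\theta<0$, and the incompatibility just proved gives $\hat\alpha(c)\ge a'>a$. In neither case is there an error at $a$. Lemma 3 with $u=\Gamma(r)$ completes the proof. ∎

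## 3 A Single Estimator for All Tolerances

The estimator in Theorem 1 iii.) does not use the tolerance or the level. We now show that concavity is also needed for such an estimator to exist. From here on, $\tau\equiv1$ and $n=\lfloor c\rfloor$.

**A2.** $\mathcal N$ consists of one law, under which $\tau\equiv1$ and $Z$ has a density and connected support.

**Theorem 2** *Under **A1** and **A2**, a single estimator guarantees rate $\Gamma(r)$ at every level $r>0$ if and only if $\Gamma$ is concave.*

**Proof.** Only necessity remains. We first describe the optimizer in (1).

For a unit vector $v$, the variable $V=v^TZ$ has a continuous law whose support is an interval with $0$ in its interior. By the Neyman–Pearson lemma,

$$e^{-\Gamma(r)}=\sup\left\{P(V<t):\ |v|=1,\ x\ge0,\ E[e^{xV};V<t]\le e^{-r}\right\}.\tag{6}$$

This supremum is attained. Take a maximizing sequence with $v_k\to v$ and $t_k\to t\in[-\infty,\infty]$. In direction $v$ some positive threshold is feasible, as one sees by taking $x$ large and then the threshold small. Hence $t>0$. For a small fixed $t_0>0$, the constraint gives

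$$e^{x_kt_0/2}P(t_0/2<v_k^TZ<t_0)\le1$$

for large $k$, so the $x_k$ are bounded. Fatou's lemma now yields an optimizer $(v,x,t)$.

Since $Ee^{xV}\ge1$, the point $t$ is interior to the support of $V$. The constraint must be tight, for otherwise $t$ could be increased. An optimizer for a level above $r$ is slack at level $r$, so the same reasoning shows that $\Gamma$ is strictly increasing. Replacing $h$ by $e^{-y}h$ in (1) gives $\Gamma(r+y)\le\Gamma(r)+y$. Thus $\Gamma$ is Lipschitz.

For $t'$ near $t$, (6) gives

$$\Gamma\left(-\log E[e^{xV};V<t']\right)\le-\log P(V<t'),$$

with equality at $t'=t$. Comparing increments on both sides of $t$ shows that, wherever $\Gamma$ is differentiable,

$$\Gamma'(r)=e^{\Gamma(r)-r-xt}.\tag{7}$$

Now fix such an $r$ and let $y>0$. Put $H=\{V<t\}$ and $D=\{t'<V<t\}$, with $t'$ slightly below $t$. Define probability measures for $Z$ by

$$dR=e^{\Gamma(r)}1_H\,d\nu,\qquad dQ=e^{r+xV}1_H\,d\nu.$$

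Choose $0<p<Q(D)$ and $L>y/p$, and let $X^0=p-1_D$. We use two models.

- Under $P_-$, the output is $X^0$ on $H$, and $-K(1+|Z|)$ otherwise.
- Under $P_+$, the output is $X^0$ on $H\setminus D$, and also with conditional probability $e^{-L}$ on $D$. Otherwise it is $K(1+|Z|)$.

Because $E_QX^0<0$, there is $\theta>0$ with $E_Qe^{\theta X^0}<1$. As $K\to\infty$,

$$E_-e^{\theta X+xV}\to e^{-r}E_Qe^{\theta X^0},\qquad E_+e^{-LX+xV}\to e^{-r-Lp}.$$

So for large $K$, the mean is negative under $P_-$ and positive under $P_+$. Also $J_{P_-}(0)>r_1$ for some $r_1>r$, and $J_{P_+}(0)>r+y$.

Suppose that $\hat\alpha$ guarantees $\Gamma$ at all levels. Let $P_R$ refer to sampling $(X^0,Z)$ with $Z$ distributed as $R$. This is $P_-$ conditioned on all replications falling in $H$, so

$$P_R(\hat\alpha\ge0)\le e^{n\Gamma(r)}P_-(\hat\alpha\ge0)\le e^{n\Gamma(r)-n\Gamma(r_1)+o(n)}\to0.$$

Let $n_D$ be the number of replications in $D$. By a change of measure and the law of large numbers,

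$$P_+(\hat\alpha\le0)\ge E_R[e^{-n\Gamma(r)-Ln_D};\hat\alpha<0]\ge e^{-n(\Gamma(r)+LR(D))+o(n)}.$$

Hence $\Gamma(r+y)\le\Gamma(r)+LR(D)$. Let $L\downarrow y/p$, then $p\uparrow Q(D)$, then $t'\uparrow t$. By (7), $R(D)/Q(D)\to\Gamma'(r)$, and therefore

$$\Gamma(r+y)\le\Gamma(r)+y\Gamma'(r)$$

for almost every $r$ and all $y>0$.

For fixed $b$, the chord slope $(\Gamma(b)-\Gamma(r))/(b-r)$ is locally Lipschitz on $(0,b)$. The last inequality says that its derivative is nonpositive almost everywhere. So chord slopes are nonincreasing in the left endpoint, and $\Gamma$ is concave. ∎

Concavity can fail even for one bounded control. Let $q=0.005$. Let $Z$ be uniform on $[-3/2,1/2]$ with probability $1-q$, and uniform on $[0,(1-q)/q]$ with probability $q$.

Take $h(Z)$ to be the conditional probability of the first component. Then $Eh=1-q$ and $E[he^Z]\le(e^{1/2}-e^{-3/2})/2<e^{-1/4}$, so $\Gamma(1/4)<0.0051$.

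On the other hand, both half-lines at the origin have probability at least $1/8$. So $E[he^{\eta Z}]\ge1/8-(1-Eh)$ for all $h$ and $\eta$, which gives $\Gamma(\log16)\ge\log(16/15)$. A nonnegative concave function would then have $\Gamma(1/4)>0.0058$. For this control, no estimator is optimal at all levels.

## 4 An Exact Formula for Gaussian Controls

After a linear transformation, the following assumption covers all centered Gaussian controls with a known nonsingular covariance matrix.

**A3.** $\mathcal N$ consists of one law, under which $\tau\equiv1$ and $Z$ is standard normal in $\mathbb R^d$.

Let $\Phi$ be the standard normal distribution function. For $y\in\mathbb R$, set

$$m(y)=\Phi'(y)/\Phi(y),\qquad t(y)=y+m(y),\qquad \rho(y)=e^{m(y)^2/2}\Phi(y).$$

We use the following standard facts. The function $m$ decreases from $\infty$ to $0$, and $m'=-mt$. The function $t$ increases from $0$ to $\infty$, and $t'=1-mt>0$. Finally, $m$ is convex (Sampford 1953), so $mt$ is nonincreasing.

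Define a continuous function $\ell:[0,\infty)\to[0,1)$ by $\ell(0)=0$ and $\ell(m(y))=m(y)t(y)$. Put

$$f_\eta(z)=\exp\left(\min\{\eta^Tz,\ \ell(|\eta|)\}\right).$$

Our estimator is

$$\hat\alpha_n=\frac{\sum_{i\le n}f_{\hat\eta}(Z_i)X_i}{\sum_{i\le n}f_{\hat\eta}(Z_i)},\qquad\text{where }\ \sum_{i\le n}f_{\hat\eta}(Z_i)Z_i=0.\tag{8}$$

We take a root $\hat\eta$ of least norm, breaking ties lexicographically, and we set $\hat\alpha_n=0$ if there is no root.

Without the cap $\ell$, (8) is the entropy-weighted Monte Carlo estimator analyzed by Glasserman and Yu (2005). Bounded calibration weights go back at least to Deville and Särndal (1992). The content of the next theorem lies in this particular choice of cap.

**Theorem 3** *Assume **A3**.*

*i.) For every $d$, the function $\Gamma$ is given by*

$$r=-\log\Phi(y)-\tfrac12m(y)^2,\qquad\Gamma(r)=-\log\Phi(y+m(y)),\qquad y\in\mathbb R.$$

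*In particular, $\Gamma(r)\uparrow\log2$ as $r\to\infty$.*

*ii.) The estimator (8) guarantees rate $\Gamma(r)$ at every level $r>0$.*

*iii.) If $EX^2<\infty$, then $n^{1/2}(\hat\alpha_n-\alpha)\Rightarrow N\left(0,\min_\lambda\operatorname{Var}(X-\lambda^TZ)\right)$.*

**Proof.** Let $V$ be standard normal. For $t=t(y)$, the function

$$x\mapsto E[e^{xV};V<t]=e^{x^2/2}\Phi(t-x)$$

is convex and is stationary at $x=m(y)$. Its minimum is thus $\rho(y)$. This minimum tends to $0$ as $t\downarrow0$ and to $1$ as $t\to\infty$, and $\rho'(y)=e^{m^2/2}\Phi'(y)t'(y)>0$. By (6), $e^{-\Gamma(r)}=\beta(e^{-r})$, where $\beta(\rho(y))=\Phi(t(y))$. This proves i.).

Differentiating gives $\beta'(\rho(y))=e^{-m(y)t(y)}$, which is nondecreasing in $y$. So $\beta$ is convex.

For ii.), fix $r$ and $\eta$. Put $b=e^{-\ell(|\eta|)}$ and $g=bf_\eta(Z)=\min(1,be^{\eta^TZ})$. If $|\eta|=m(y)$, then $E(1-g)=\Phi(t(y))-b\rho(y)$ and $b=\beta'(\rho(y))$. Since tangents lie below $\beta$,

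$$E(1-g)+be^{-r}\le\beta(e^{-r})=e^{-\Gamma(r)}.$$

This also holds for $\eta=0$. Therefore $F=e^{\Gamma(r)}(1-g)$ and $s=be^{\Gamma(r)-r}$ form a pair in $\mathcal F$. For any real $Y$, the bound $g\le be^{\eta^TZ}$ and convexity of the exponential give

$$F+se^{Y+r}\ge e^{\Gamma(r)}\left(1-g+ge^{Y-\eta^TZ}\right)\ge e^{\Gamma(r)}e^{g(Y-\eta^TZ)}.$$

Take $\eta=\hat\eta$ and multiply over the replications. Since $\sum_ig_iZ_i=0$,

$$W_c(\theta,\lambda,a,r)\ge e^{n\Gamma(r)}\exp\left(\theta(\hat\alpha_n-a)\sum_ig_i\right).$$

Suppose $J_P(a)>r$, and take $\theta,\lambda$ satisfying the inequality in (2). If a root exists, an error at $a$ forces $W_c\ge e^{n\Gamma(r)}$. By Lemma 3, this event has rate at least $\Gamma(r)$.

A root exists whenever $0$ is interior to the convex hull of $Z_1,\dots,Z_n$. In that case $\max_i\eta^TZ_i\to\infty$ as $|\eta|\to\infty$, while every term $f_\eta(Z_i)\eta^TZ_i$ is at least $-1/e$. So $\eta^T\sum_if_\eta(Z_i)Z_i>0$ on a large sphere, and Brouwer's theorem supplies a root. By Wendel (1962), the convex hull condition fails with probability

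$$2^{1-n}\sum_{k=0}^{d-1}\binom{n-1}{k}.$$

This probability has rate $\log2>\Gamma(r)$, which proves ii.).

For iii.), note that $(f_\eta(z)-1)\eta^Tz$ is always nonnegative, and is at least $|\eta|(1-e^{-|\eta|})$ when $\eta^Tz\le-|\eta|$. By the Glivenko–Cantelli theorem for half-spaces, with probability tending to one every half-space $\{v^Tz\le-1\}$ with $|v|=1$ contains at least $n/10$ of the $Z_i$. Multiplying the root equation by $\hat\eta^T$ then gives

$$1-e^{-|\hat\eta|}\le10\left|n^{-1}\textstyle\sum_iZ_i\right|.$$

Thus $\hat\eta=O_p(n^{-1/2})$.

Next put

$$\Delta_x(z)=\sup_{0<|\eta|\le x}\frac{|f_\eta(z)-1-\eta^Tz|}{|\eta|}.$$

We have $|f_\eta(z)-1|\le e|\eta^Tz|$, so $\Delta_x(z)\le(e+1)|z|$. Also $\Delta_x(z)\to0$ as $x\downarrow0$, because $\ell(x)/x\to\infty$.

Let $\zeta=X-\alpha-E[XZ]^TZ$ be the least squares residual, so that $E\zeta=0$ and $E[\zeta Z]=0$. By (8),

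$$\hat\alpha_n-\alpha=\frac{\sum_if_{\hat\eta}(Z_i)\zeta_i}{\sum_if_{\hat\eta}(Z_i)},$$

and the denominator is $n(1+o_p(1))$. On the event $|\hat\eta|\le x$,

$$\left|\frac1n\sum_i(f_{\hat\eta}(Z_i)-1)\zeta_i\right|\le|\hat\eta|\left(\left|\frac1n\sum_iZ_i\zeta_i\right|+\frac1n\sum_i\Delta_x(Z_i)|\zeta_i|\right).$$

The term in parentheses converges to $E[\Delta_x(Z)|\zeta|]$, which vanishes as $x\downarrow0$ by dominated convergence. Hence $\hat\alpha_n-\alpha=n^{-1}\sum_i\zeta_i+o_p(n^{-1/2})$, and the central limit theorem applies. ∎

The values $y=2,1,0,-2$ give the following table.

| Rate $r$ with the best coefficient | 0.0215 | 0.131 | 0.375 | 0.967 | $\infty$ |
|---|---|---|---|---|---|
| Best guaranteed rate $\Gamma(r)$ | 0.0201 | 0.104 | 0.239 | 0.438 | 0.693 |

The loss persists for two-sided errors, where one coefficient has to serve both tails. Put

$$I_P^*(\epsilon)=\sup_\lambda\min\{I_\lambda(\alpha-\epsilon),I_\lambda(\alpha+\epsilon)\}.$$

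Let $\Gamma_2(r)$ be the supremum of the decay rates for $P(|\hat\alpha-\alpha|>\epsilon)$ that an estimator can guarantee over all models with $I^*_P(\epsilon)>r$. The estimator may use $\epsilon$ and $r$. Rescaling $X$ shows that $\Gamma_2$ does not depend on $\epsilon$.

**Proposition 2** *Under **A3**, $\Gamma(r)\le\Gamma_2(r)<r$ and $\Gamma_2(r)\le\log2$ for all $r>0$. In particular, $\Gamma_2(r)\to\log2$ as $r\to\infty$.*

**Proof.** The first inequality follows by applying Theorem 3 to each tail. For the others, let $V$ be the first coordinate of $Z$.

To show that $\Gamma_2(r)<r$, take $\gamma>0$ small and put $h=e^{-r}(1+\gamma^3-\gamma\operatorname{sign}V)$. Define $\sigma=\sigma(Z)>0$ by $\cosh\sigma=1/h$. Under $P_\pm$, let $X$ take each value $x\in\{-\sigma,\sigma\}$ with conditional probability $he^{\pm x}/2$. The two means are $\pm\alpha_+$, with $\alpha_+>0$. We have $Eh>e^{-r}$, whereas

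$$E_+e^{-(X-\gamma V)}=E[he^{\gamma V}]=e^{-r}\left(1-\left(\sqrt{2/\pi}-\tfrac12\right)\gamma^2+O(\gamma^3)\right)<e^{-r}.$$

So under $P_+$, the output $X-\gamma V$ has rate above $r$ at all thresholds near $0$.

The same holds near $2\alpha_+$. At $\gamma=0$, the output is a rescaled Bernoulli variable with success probability $p>1/2$. The thresholds $0$ and $2\alpha_+$ correspond to success frequencies $1/2$ and $2p-1/2$. The Bernoulli rate function has second derivative $1/(x(1-x))$, which is larger at $p+y$ than at $p-y$. So its value at $2p-1/2$, possibly infinite, exceeds its value $r$ at $1/2$. Hence $E_+e^{\theta(X-\gamma V-2\alpha_+)}<e^{-r}$ for some $\theta$ when $\gamma=0$, and by continuity for small $\gamma$.

By symmetry, $I^*_{P_\pm}(\epsilon)>r$ for some $\epsilon<\alpha_+$. Let $P^*$ be the law proportional to $(dP_+dP_-)^{1/2}$, under which $X$ is bounded and symmetric. For any estimator,

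$$P_+(\hat\alpha\le0)+P_-(\hat\alpha\ge0)\ge(Eh)^nE^*e^{-|X_1+\cdots+X_n|}\ge(Eh)^ne^{-O(\sqrt n)}.$$

Thus $\Gamma_2(r)\le-\log Eh<r$.

For the bound $\log2$, let $D=\{t<V<K\}$ with $0<t<K$, so that $P(D)<1/2$. Let $B$ equal $V/K-1$ on $D$. Off $D$, let $B$ equal the constant that makes $EB=0$. Then $|B|\le1-t/K$.

The two outputs $\pm(1-V/K+B)$ have means $\pm1$, and both have $I^*_P(\epsilon)=\infty$ for $\epsilon\in(1-t/K,1)$. Both vanish on $D$, so their data coincide with probability at least $P(D)^n$. Therefore $\Gamma_2(r)\le-\log P(D)$. Let $t\downarrow0$ and $K\uparrow\infty$. ∎

## 5 Concluding Remarks and Discussion

We have found the exact worst-case cost of an unknown control coefficient for one-sided error probabilities. We close with some implications.

1. Glynn and Juneja (2013) expected the best coefficient to need much larger trial runs under their criterion. Theorem 1 shows that when trial runs are charged to the budget, no amount of them recovers the full rate for all models. The last example in Proposition 2 is the extreme case. A suitable coefficient makes an error impossible, yet an estimator that must learn it can guarantee at most one bit of confidence per replication.

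2. Among fixed coefficients, the variance criterion and the large deviations criterion select different estimators, and the second choice changes with the tolerance. Under **A3**, neither conflict remains once the coefficient must be learned. The single estimator (8) has the best worst-case one-sided rate at every level, and it matches the variance of the best coefficient.

3. Least squares cannot replace (8), since it guarantees no positive rate at any level. Take $d=1$ under **A3**, and let $X$ be exponential with mean one and independent of $Z$. Then $J_P(1+\epsilon)\ge\epsilon-\log(1+\epsilon)$. The least squares estimator is $\sum_iw_iX_i$, where
$$w_i=\frac1n-\frac{\bar Z(Z_i-\bar Z)}{S},\qquad S=\sum_j(Z_j-\bar Z)^2.$$
Consider the event that $n^{3/8}\le Z_1\le2n^{3/8}$, that $X_1\ge1+6\epsilon n^{3/4}$, and that the other controls have mean in $[-3n^{-1/8},-2n^{-1/8}]$ and centered sum of squares in $[n/2,2n]$. Its probability is $e^{-O(n^{3/4})}$. On this event, for large $n$, we have $w_1\ge n^{-3/4}/3$ and hence $w_1(X_1-1)\ge2\epsilon$. Also $\sum_iw_i^2=1/n+\bar Z^2/S\to0$. Applying Chebyshev's inequality to the remaining outputs shows that the estimator exceeds $1+\epsilon$ with probability at least $e^{-O(n^{3/4})}$.

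4. Several questions remain open. We have bounded $\Gamma_2(r)$ and found its limit, but have not computed it. The general estimator of Theorem 1 is defined by an optimization for which we give no efficient algorithm, and the cost of computing an estimator is not charged to the budget. Finally, our replications are independent and run to completion, so steady-state simulation is not covered.
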